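# The Volume of a Single-Input LTI Reach Set Is Easy to Compute up to Half a Period and #P-Hard Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of computing, to a requested number of digits, the volume of the reach set of a stable linear time invariant (LTI) system with box-bounded input. The state dimension is part of the problem data. Let $t$ be the horizon and $\omega$ the largest imaginary part of an eigenvalue. For one input and $\omega t\le\pi$, the volume is given by a Pfaffian and can be computed in polynomial time. For every fixed $c>\pi$, the single-input problem restricted to $\omega t\le c$ is #P-hard, even with only one pair of non-real eigenvalues. With two inputs, the problem is #P-hard even for real spectra.

## I. Introduction

Most reachability algorithms return inner or outer approximations [1], and the exact volume is a natural yardstick for them. Haddad and Halder [2] found this volume in closed form for chains of integrators. Haddad, Khodary and Halder [3] sought to transfer such results to all controllable single-input LTI systems, and named several inputs as the next goal. Their construction gives an outer approximation in general (Remark 1). Zhao [4] gives an analytical volume expression for real spectra. Exact boundaries of planar reach sets are studied in [5], and the decidability of membership in [6].

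Computing the volume of a zonotope is #P-hard [7]. This covers LTI systems with an unbounded number of inputs, already with zero state matrix. It says nothing about a fixed number of inputs. Up to a change of coordinates, a controllable single-input system of order $n$ has only $n$ parameters, and its reach set is generated by one analytic curve. There is no evident place to encode an arbitrary matrix. We know of no earlier hardness result in this setting.

In this work, we classify the problem by the number of inputs and by the horizon, measured against the fastest oscillation.

#### Specific Contributions

- We express the single-input volume through the integrator volume, and give a Pfaffian formula valid for $\omega t\le\pi$ (Sec. II). This part combines classical identities.
- We prove that the range of tractability cannot be enlarged, in either the horizon or the number of inputs, unless all of #P is solvable in polynomial time (Secs. III–V). This is the main result.

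#### Notations and Preliminaries

We write $[n]:=\{1,\dots,n\}$, $\iota:=\sqrt{-1}$, $y^{(k)}:=y(y+1)\cdots(y+k-1)$ and $\Delta(s):=\prod_{i<j}(s_j-s_i)$. The Weyl chamber is $\mathcal W_t^n:=\{0\le s_1\le\dots\le s_n\le t\}$.

Consider $\dot z=Az+Bv$ with $z\in\mathbb R^n$, $z(0)=0$, and measurable $v(\cdot)\in[-1,1]^r$. Other initial states and input boxes amount to a translation and a rescaling of the columns $b_j$ of $B$. The reach set $\mathcal Z_t$ is a zonoid, so [8, Sec. 5.3]

$$\mathrm{vol}(\mathcal Z_t)=2^n\sum_{j\in[r]^n}\int_{\mathcal W_t^n}\big|\det(e^{s_1A}b_{j_1},\dots,e^{s_nA}b_{j_n})\big|\,ds. \tag{1}$$

For $\lambda,s\in\mathbb C^n$, define the entire functions

$$F_\lambda(s):=\frac{\det(e^{\lambda_is_j})}{\Delta(\lambda)},\qquad F_0(s)=\frac{\Delta(s)}{\prod_{j<n}j!},\qquad H_\lambda:=\frac{F_\lambda}{F_0}.$$

The Harish-Chandra–Itzykson–Zuber formula [9], [10] and the Cauchy–Binet formula give

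$$H_\lambda(s)=\int_{U(n)}e^{\sum_i\lambda_iM_{ii}}\,dU=\sum_\mu\frac{S_\mu(\lambda)S_\mu(s)}{(n)_\mu}. \tag{2}$$

Here $M:=U\,\mathrm{diag}(s)\,U^*$, $dU$ is Haar probability measure, and $\mu$ runs over partitions with at most $n$ parts. The $S_\mu$ are Schur functions [11], and $(n)_\mu:=\prod_{(i,j)\in\mu}(n+j-i)$.

We use interpolation in two ways.

- Suppose $|g(\epsilon)-\sum_{i\le K}g_i\epsilon^i|\le C\epsilon^{K+1}$ for small $\epsilon>0$. Values at $\epsilon,2\epsilon,\dots,(K+1)\epsilon$, known within $\eta$, determine each $g_i$ within $2^{\mathrm{poly}(K)}(C\epsilon+\eta\epsilon^{-K})$.
- A rational function with known denominator and bounded numerator degree is determined by finitely many values or Taylor coefficients.

All interpolations below have polynomial degree and are nested to bounded depth.

## II. Integrator Volume and a Pfaffian Formula

### A. Main Idea

Fix an integer $r\ge1$ and a real $c\ge0$. Let $\omega$ be the largest imaginary part of an eigenvalue of $A$.

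**Problem VOL$(r,c)$.** The data are a rational Hurwitz $A\in\mathbb Q^{n\times n}$, a matrix $B\in\mathbb Q^{n\times r}$ and a rational $t>0$ with $\omega t\le c$, all in binary, and an integer $\beta$ in unary. Output a rational within $2^{-\beta}$ of $\mathrm{vol}(\mathcal Z_t)$.

**Theorem 1.**

1. *If $r=1$ and $c\le\pi$, then VOL$(r,c)$ is solvable in deterministic polynomial time.*
2. *In every other case, VOL$(r,c)$ is #P-hard under polynomial-time Turing reductions. For $r=1$, systems with one pair of non-real eigenvalues suffice. For $r\ge2$, systems with real spectrum and $t=1$ suffice.*

Each of these problems can be solved with a #P oracle, by taking an exponentially fine Riemann sum in (1). So the classification is exact.

For one input, the integral in (1) without absolute values is a Pfaffian. Up to $\omega t=\pi$ the determinant keeps its sign, which gives part 1. For part 2, we build systems whose determinant is negative only in a small corner of the chamber, and isolate that corner by subtracting the Pfaffian. We then proceed in three steps.

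**step 1:** recover certain moments of a random matrix ensemble from the corner (Sec. III).

**step 2:** recover sums over Loewner matrices from a large-dimension limit of these moments (Sec. IV).

**step 3:** recover the permanent from these sums (Sec. V).

### B. Single-Input Volume

Let $B=b$, $\gamma(s):=e^{sA}b$ and $\mathcal C:=(b,Ab,\dots,A^{n-1}b)$. Let $\lambda$ list the eigenvalues of $A$, and let $\chi$ be its characteristic polynomial.

**Lemma 1.** *We have $\det(\gamma(s_1),\dots,\gamma(s_n))=\det(\mathcal C)F_\lambda(s)$. Hence*

$$\mathrm{vol}(\mathcal Z_t)=|\det\mathcal C|\;\mathrm{vol}(\mathcal X_t)\;\mathbb E|H_\lambda(s)|,$$

*where $\mathcal X_t$ is the reach set of the $n$th order integrator, and $s$ has density proportional to $\Delta(s)$ on $\mathcal W_t^n$.*

*Proof.* The determinant identity is immediate for diagonal $A$. It extends to all $A$ by similarity and continuity. The integrator is the case $\lambda=0$, $|\det\mathcal C|=1$, so the second claim follows from (1). ∎

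**Remark 1.** The construction in [3] replaces a state-dependent input constraint by its range over all trajectories, which can enlarge the reach set. For $\dot z=-z+v$, it gives an interval of half-length $2t-1+e^{-t}$, whereas the true half-length is $1-e^{-t}$. Lemma 1 is an exact transfer from the integrator.

Define

$$\Gamma(t):=\int_0^t\gamma\,ds,\qquad \Sigma(t):=\int_0^t(\Gamma\gamma^\top-\gamma\Gamma^\top)\,ds.$$

Put $\tilde\Sigma:=\Sigma$ for even $n$, and $\tilde\Sigma:=\begin{pmatrix}\Sigma&\Gamma\\-\Gamma^\top&0\end{pmatrix}$ for odd $n$. De Bruijn's identity [12], valid for any continuous curve $\gamma$, states that

$$\int_{\mathcal W_t^n}\det(\gamma(s_1),\dots,\gamma(s_n))\,ds=\mathrm{Pf}\,\tilde\Sigma(t). \tag{3}$$

**Theorem 2.** *For one input and $\omega t\le\pi$, we have $\mathrm{vol}(\mathcal Z_t)=2^n|\mathrm{Pf}\,\tilde\Sigma(t)|$. For rational Hurwitz $A$, rational $b$ and every rational $t>0$, the Pfaffian is computable to $\beta$ bits in polynomial time.*

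*Proof.* We may assume controllability, since otherwise both sides vanish.

Each real irreducible quadratic factor of $\chi(d/ds)$ annihilates a function that is positive on $(0,t)$, because $\omega t\le\pi$. So on $(0,t)$, the operator $\chi(d/ds)$ is a product of $n$ real first-order operators, as in Pólya [13]. By Rolle's theorem, a nonzero function $\langle y,\gamma(\cdot)\rangle$ has at most $n-1$ zeros there. Thus the determinant does not vanish in the interior of $\mathcal W_t^n$. Now (1) and (3) give the formula.

Since $\gamma=A\Gamma+b$, the entries of $(1,\Gamma,\Gamma\Gamma^\top,\Sigma)$ satisfy a linear system of order $O(n^2)$ with rational coefficients. Its eigenvalues have nonpositive real parts. By Schur triangularization, its transition matrix has norm at most $2^{\mathrm{poly}}$ on $[0,t]$. Scaling and squaring therefore computes it in polynomial time. Skew-symmetric elimination then gives the Pfaffian. ∎

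## III. From Volumes to Moments

Put $m:=n-1$ and $N:=m(m+1)/2$. For $x\in\mathbb R^m$, let $\bar x$ be the mean of its entries, $p_k$ its power sums (with $p_0=m$), and $e_j$ its elementary symmetric functions. For $k\le m$, define

$$\kappa_k(x):=\sum_{i=0}^{k-1}\frac{(-1)^iS_{(k-i,1^i)}(x)}{(m-i)^{(k)}}.$$

Let $\mathbb E_m$ denote expectation for the density proportional to $|\Delta(x)|e^{-mp_1(x)}$ on $\mathbb R_{\ge0}^m$. This is a Laguerre orthogonal ensemble.

**Problem MOM.** Given unary $q\ge1$, $D\ge2$ and $m\ge3qD+4$, and rationals $a_k,a_j'$, compute

$$\mathbb E_m\Big[\Big(\sum_{k=2}^Da_k\kappa_k+\sum_{j=0}^Da_j'e_j\Big)^q\Big].$$

Let $g$ be a polynomial in the power sums. Integration by parts along $\sum_ix_i^{k+1}\partial_{x_i}$ gives, for $k\ge0$,

$$m\,\mathbb E_m[p_{k+1}g]=\mathbb E_m\Big[\Big(\tfrac12\sum_{i+j=k}p_ip_j+\tfrac{k+1}2p_k\Big)g+\sum_{l\ge1}l\,p_{k+l}\frac{\partial g}{\partial p_l}\Big]. \tag{4}$$

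So a product of power sums of total degree $d$ has expectation in $(2m)^{-d}\mathbb Z[m]$, with numerator degree at most $2d$. The coefficients of $\kappa_k$ and $e_k$ in the power sums have denominators dividing $k!\prod_{|i|<k}(m+i)$. Hence the answer to MOM has a known denominator of polynomial length, and it suffices to approximate it.

**Theorem 3.** *MOM reduces to VOL$(1,c)$ for every $c>\pi$, and to VOL$(2,0)$, using only the systems described in Theorem 1.*

The proof occupies this section. Throughout it, $K:=qD$.

### A. Expansion at a Corner

Take $(A,b)$ with $\mathcal C=I$ and simple eigenvalues. Any vector can be written as $b'=\varpi(A)b$ for a polynomial $\varpi$. Let $\varphi(s)$ be the last entry of $e^{sA}b'$. Expansion along the last column gives

$$\det(\gamma(x_1),\dots,\gamma(x_m),e^{sA}b')=F_0(x)G(x,s),$$

$$G(x,s):=\sum_{k=1}^n\frac{\varpi(\lambda_k)e^{\lambda_ks}}{\chi'(\lambda_k)}H_{\lambda\setminus\lambda_k}(x),\qquad G(0,s)=\varphi(s). \tag{5}$$

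Let $\pi_i:=\sum_k\lambda_k^i$. We regard Schur functions of $\lambda$ as polynomials in $\boldsymbol\pi=(\pi_1,\pi_2,\dots)$. By (2) and the identity $S_\mu(\lambda\setminus\lambda_k)=\sum_j(-\lambda_k)^jS_{\mu/(1^j)}(\lambda)$,

$$G(x,t)=\sum_{j\ge0}(-1)^j\varphi^{(j)}(t)\,\mathsf H_j,\qquad \mathsf H_j:=\sum_\mu\frac{S_{\mu/(1^j)}(\boldsymbol\pi)S_\mu(x)}{(m)_\mu}.$$

Here $\varphi^{(j)}$ is the $j$th derivative. Suppose $\varphi'(t)<0$, and set

$$\delta:=\frac{\varphi(t)}{\varphi'(t)},\qquad \xi_j:=(-1)^{j+1}\frac{\varphi^{(j)}(t)}{\varphi'(t)},\qquad f:=\frac{\mathsf H_1+\sum_{j\ge2}\xi_j\mathsf H_j}{\mathsf H_0}-\bar x.$$

Then $f$ vanishes to second order at $x=0$, and

$$-G(x,t)=|\varphi'(t)|\,\mathsf H_0\,(\delta-\bar x-f).$$

We call $(\pi_1,\dots,\pi_{K+1},\delta,\xi_2,\dots,\xi_{K+1})$ the *data* of the system. Define

$$J_j:=\frac1{|\varphi'(t)|}\int_{\mathcal W_t^m}F_0(x)\,\bar x^j\max\{-G(x,t),0\}\,dx,$$

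$$I_{k,l}:=\int_{\mathcal W_\infty^m}F_0(x)\,[\mathsf H_0f^l]_{k+l}\,e^{-\bar x}\,dx,$$

where $[\cdot]_d$ denotes the homogeneous part of degree $d$ in $x$.

Give $\pi_i$ weight $i$ and $\xi_j$ weight $j-1$. Then $I_{k,l}$ is a polynomial in $(\boldsymbol\pi,\boldsymbol\xi)$ of weight $k$. In particular its degree is at most $k$, and for $k\le K$ it depends only on the data. Its coefficients are bounded by $2^{\mathrm{poly}(n)}$.

**Lemma 2.** *Let $t\ge1$ and $C\ge2$. Suppose that all $|\lambda_k|\le C$, that $|G(\cdot,t)/\varphi'(t)|\le C$ on the complex polydisc of radius $1/C$, and that*

$$x\in\mathcal W_t^m,\ \ G(x,t)<0\quad\Longrightarrow\quad\bar x\le3\delta. \tag{6}$$

*Then for $j\le K$ and $0<\delta\le C^{-\mathrm{poly}(n)}$,*

$$J_j=\sum_{k=0}^K\frac{\delta^{N+j+k+1}}{(N+j+k+1)!}\sum_{l=0}^k\frac{(-1)^l}{l!}(N+k+l)^{(j)}I_{k,l}+O\big(C^{\mathrm{poly}(n)}\delta^{N+j+K+2}\big). \tag{7}$$

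*Proof.* By (6), only the region $\bar x\le3\delta$ contributes. On this region, replace $\mathsf H_0$ and $f$ by their Taylor polynomials of degree $K+1$. By Cauchy's estimates, the change in $J_j$ is within the stated error.

Use polar coordinates with radius $\bar x$. The measure $F_0\,dx$ has radial part $\bar x^{N-1}d\bar x$. The equation $\bar x+f=\delta$ determines the radius as an analytic function of $\delta$, on a disc of radius $C^{-\mathrm{poly}(n)}$, uniformly in the direction. So the modified integral is $\delta^{N+j+1}$ times an analytic function, and Cauchy's estimates bound the tail of its series.

To identify the coefficients, integrate the identity

$$\int_0^\infty e^{-u\delta}\max\{\delta-\bar x-f,0\}\,d\delta=u^{-2}e^{-u\bar x}e^{-uf}$$

against $F_0\bar x^j\mathsf H_0\,dx$ over a small neighbourhood of the corner. Expand $e^{-uf}$ and compare powers of $u$ as $u\to\infty$, using Watson's lemma. By homogeneity,

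$$\int_{\mathcal W^m_\infty} F_0\,\bar x^j[\mathsf H_0f^l]_{k+l}\,e^{-u\bar x}\,dx=u^{-N-j-k-l}(N+k+l)^{(j)}I_{k,l}.$$

This gives (7). ∎

**Lemma 3.** *MOM reduces to approximating the polynomials $I_{k,l}$, $l\le k\le K$, at given rational points.*

*Proof.* The Murnaghan–Nakayama rule shows that the part of $\mathsf H_0$ linear in $\boldsymbol\pi$ is $\sum_k\pi_k\kappa_k/k$. Also $\mathsf H_1=\partial\mathsf H_0/\partial\pi_1$.

Shifting $m$ eigenvalues by a common $\theta$ multiplies $H_\lambda(x)$ by $e^{\theta m\bar x}$. Differentiating at $\theta=0$ gives

$$m\mathsf H_1+\sum_{k\ge1}(k+1)\pi_k\frac{\partial\mathsf H_0}{\partial\pi_{k+1}}=m\bar x\,\mathsf H_0.$$

In degrees at most $m$ this is an identity in $\boldsymbol\pi$, because $m$ power sums of $m$ variables are algebraically independent. Hence $f$ vanishes at $(\boldsymbol\pi,\boldsymbol\xi)=0$, and in these degrees its linear part is

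$$f_1=-\frac1m\sum_{k\ge1}\pi_k\kappa_{k+1}+\sum_{j\ge2}\frac{\xi_j\,e_j}{(m)_{(1^j)}}.$$

We can thus make $f_1$ any prescribed combination of $\kappa_2,\dots,\kappa_D,e_2,\dots,e_D$.

The coefficient of $\epsilon^l$ in $I_{k,l}(\epsilon\boldsymbol\pi,\epsilon\boldsymbol\xi)$ is $\int F_0[f_1^l]_{k+l}e^{-\bar x}dx$, and we obtain it by interpolation. Dividing by $I_{0,0}$ and rescaling $x$ gives $\mathbb E_m$ of each homogeneous part of $f_1^l$, for $l\le q$.

The terms $a_0'$ and $a_1'e_1$ are restored by the binomial theorem. Indeed, multiplying a homogeneous polynomial by a power of $e_1$ multiplies its expectation by a known factor. ∎

It remains to realize all data in a small ball around a point with $\delta=0$, and to compute $J_j$ from volumes. Given this, we obtain the $I_{k,l}$ as follows.

1. Interpolation in $\delta$ gives the inner sums in (7).
2. For fixed $k$, the matrix $\big((N+k+l)^{(j)}\big)_{0\le j,l\le k}$ is row-equivalent to a Vandermonde matrix. Inverting it gives each $I_{k,l}$ at points of the ball.
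3. Extrapolation along a line gives $I_{k,l}$ at any rational point.

### B. One Input

Here $b'=b$ and $\chi(\lambda)=(\lambda^2+1)Q(\lambda)$. Let $L$ be a sufficiently large fixed polynomial in the size of the MOM instance. The constants implicit in $O(\cdot)$ and $\mathrm{poly}$ do not depend on $L$.

**Lemma 4.** *Suppose the roots of $Q$ lie in $[-2L^2,-L]$, at mutual distance at least $1/2$, and $\pi\le t\le\pi+0.1$. Then $\varphi'(t)<0$ and (6) holds.*

*Proof.* Order the eigenvalues as $\iota,-\iota,\lambda_3>\dots>\lambda_n$.

*Case $x_m\ge1$.* We show $H_\lambda(s)>0$ for $s=(x,t)$. Average (2) over $U(2)\oplus I_{n-2}$. This gives

$$H_\lambda(s)=\int\frac{\sin(y_2-y_1)}{y_2-y_1}\,e^{E(U)}\,dU,\qquad E(U):=\sum_{k\ge3}\lambda_kM_{kk},$$

where $y_1\le y_2$ are the eigenvalues of the leading $2\times2$ block of $M$. By interlacing, $0\le y_1\le x_m$ and $y_2\le t$.

The maximum $E^*$ of $E$ is attained at a permutation matrix. Abel summation and Ky Fan's inequality give

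$$E^*-E\ge L(x_m+t-y_1-y_2)\ge L(x_m-y_1).$$

Where $y_1\le1/2$, the integrand therefore has modulus at most $e^{E^*-L/2}$. Where $y_1>1/2$, the sine quotient exceeds $0.1$.

Within operator distance $L^{-3}$ of the maximizer, we have $E\ge E^*-1$, and hence $y_1>1/2$. By a covering argument, this neighbourhood has Haar measure at least $(6L^3)^{-2n^2}$. For large $L$, the positive contribution dominates.

*Case $x_m\le1$.* Put $H_*:=H_{(0,\lambda_3,\dots,\lambda_n)}(x)>0$. Let $X\in[0,1]$ be the entry $M_{11}$ under the probability measure obtained by normalizing the integrand of $H_*$ in (2). With $\alpha:=\arg Q(\iota)\in(0,n/L]$, formula (5) becomes

$$|Q(\iota)|\,\frac{G(x,t)}{H_*}=\mathbb E\sin(t-\alpha-X)+\varepsilon(x), \tag{8}$$

where $\varepsilon$ collects the real eigenvalues.

By (2), $|H_{\lambda\setminus\lambda_k}(x)|\le e^{|\lambda_k|}H_*$ for $k\ge3$. Differentiating either integral in $x_j$ costs a factor of at most $2L^2$. Also $|\chi'(\lambda_k)|\ge2^{-n}$. Hence $\varepsilon$ and its gradient are bounded by $L^{O(n)}e^{-2L}$.

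The function $\log H_\lambda(x)$ is convex and symmetric in real $\lambda$, and its partial derivatives sum to $m\bar x$. The largest of them belongs to the largest eigenvalue, so $\mathbb EX\ge\bar x$.

On $[0,1]$, the function $X\mapsto\sin(t-\alpha-X)$ has slope at least $0.45$. So (8) is at least $|Q(\iota)|\varphi(t)+0.4\,\bar x$. Finally,

$$|Q(\iota)|\varphi'(t)=\cos(t-\alpha)+O(L^{O(n)}e^{-2L})\in[-1.1,-0.9].$$

Thus $G(x,t)<0$ forces $\bar x\le3\delta$. ∎

The other hypotheses of Lemma 2 hold with $C=L^{O(n)}$, by (2) and (5).

*Realizing the data.* Start from $\chi=\chi_1\chi_2$, with

$$\chi_1=(\lambda^2+1)\prod_{i=1}^K(\lambda+iL),\qquad \chi_2=\prod_{i=1}^{n-K-2}(\lambda+L^2+i).$$

By (8) at $x=0$, the function $\varphi$ has a simple zero in $(\pi,\pi+2n/L)$. Fix a rational $t$ within $e^{-L^2}$ of it. For large $L$ we have $t\le c$.

We keep $\chi_1$ and perturb $\chi_2$. For $j\le K+1$,

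$$\varphi^{(j)}(t)=\sum_{\chi_1(\nu)=0}\nu^j\,\frac{e^{\nu t}}{\chi_1'(\nu)\chi_2(\nu)}+O\big(L^{O(n)}e^{-3L^2}\big). \tag{9}$$

Choose target data within $2^{-n^2L}$ of the initial data, and keep $\varphi'(t)$ at its initial value. We meet the target in two stages.

1. By Newton's identities, $\pi_1,\dots,\pi_{K+1}$ determine the $K+1$ coefficients of $\chi_2$ below the leading one.
2. By Vandermonde inversion, the $K+2$ sums in (9) determine the values of $\chi_2$ at the $K+2$ roots of $\chi_1$. We match these by adding a real polynomial of degree at most $K+1$.

The two stages involve disjoint coefficients, because $n\ge3K+5$.

Each fraction in (9) has modulus at least $e^{-4nL}L^{-O(n)}$, and the linear algebra loses a factor of at most $L^{O(n^2)}$. As $n\ge11$, the coefficients of $\chi_2$ move by at most $2^{-L}$. Its roots therefore stay real and move by less than $1/4$, so Lemma 4 applies. After rounding to rational coefficients, the data are within $e^{-L^2}$ of the target.

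*Computing $J_j$.* By (1) and (3),

$$2^{-n}\mathrm{vol}(\mathcal Z_t)-\mathrm{Pf}\,\tilde\Sigma(t)=2\int_{\mathcal W_t^n}\max\{-F_\lambda(s),0\}\,ds.$$

The derivative of the right side in $t$ is Lipschitz, with constant $2^{\mathrm{poly}}$ in the size of the system. A backward difference therefore gives $\int F_0(x)\max\{-G(x,t),0\}\,dx$ to any precision.

Replacing $A$ by $A-\theta I$ inserts the factor $e^{-\theta(t+m\bar x)}$ in this integral. Interpolation at small $\theta>0$ gives every $J_j$. All queried matrices are Hurwitz, have one non-real pair, and satisfy $\omega=1$.

*Precision.* Extrapolation from the ball amplifies errors by at most $2^{\mathrm{poly}\cdot L}$. So it suffices to take the interpolation nodes $\delta$ of size $2^{-\mathrm{poly}\cdot L}$. The realization error $e^{-L^2}$ is then also amplified by at most $2^{\mathrm{poly}\cdot L}$, and is negligible for our choice of $L$. This proves Theorem 3 for one input.

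### C. Two Inputs

Take $t=1$ and $B=(b,\rho b')$. By (1), the volume is a polynomial in $\rho\ge0$. Its linear coefficient is $2^n\int_0^1\mathcal P(e^{sA}b')\,ds$, where

$$\mathcal P(y):=\int_{\mathcal W_1^m}|\det(\gamma(x_1),\dots,\gamma(x_m),y)|\,dx.$$

Replace $b'$ by $e^{\eta A}b'$ and differentiate at $\eta=0$. This gives $\mathcal P(e^Ab')-\mathcal P(b')$. The corresponding integrals without absolute values are sums of $n$ Pfaffians, by cofactor expansion and (3).

The vector $b'$ can be chosen to prescribe $\varphi(1),\dots,\varphi^{(n-1)}(1)$ arbitrarily. For $\chi=\lambda^n$ and $\varphi(s)=1-s$, we have $G(x,s)=1-s+\bar x$.

The function $G$ is entire in $x$, $s$, the coefficients of $\chi$, and these derivatives of $\varphi$. On the bounded sets in question, its first two derivatives are at most $2^{\mathrm{poly}(n)}$. So within distance $2^{-\mathrm{poly}(n)}$ of this special system, keeping $\varphi'(1)=-1$, we have

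$$G(x,0)>0,\qquad G(x,1)\ge-\delta+\bar x/2\qquad\text{on }\mathcal W_1^m.$$

The first inequality makes $\mathcal P(b')$ computable. The second gives (6). Subtracting the signed integral from $\mathcal P(e^Ab')$ then gives $J_0$, and shifting $A$ as before gives all $J_j$.

Finally, start from the eigenvalues $-\epsilon,-2\epsilon,\dots,-n\epsilon$, with $\epsilon=2^{-\mathrm{poly}(n)}$. Perturbing the coefficients of $\chi$ realizes all power sums in a ball of radius $2^{-\mathrm{poly}(n)}$, with negative real eigenvalues. The remaining data are set by $b'$, which we round to the required precision. This completes the proof of Theorem 3. ∎

## IV. From Moments to Loewner Sums

Given distinct nonzero nodes $\eta_1,\dots,\eta_R$, values $v_l$ and slopes $v_l'$, the Loewner matrix is

$$\mathsf L_{ll'}:=\frac{v_l-v_{l'}}{\eta_l-\eta_{l'}}\quad(l\ne l'),\qquad \mathsf L_{ll}:=v_l'.$$

**Problem LOEW.** Given rational nodes, values, slopes and weights $c_l$, and unary $q,k$, compute

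$$\sum_{l\in[R]^q}c_{l_1}\cdots c_{l_q}\Big(\sum_{i<j}\mathsf L_{l_il_j}\Big)^k.$$

We will obtain this sum from MOM by letting $m\to\infty$. Put $X_l:=p_l/m$, so that $X_0=1$.

The next lemma identifies the limit of $\kappa_k$ as the $k$th free cumulant. This fact is known [14]; we include a proof.

**Lemma 5.** *As a polynomial in $X_1,\dots,X_k$, the function $m^{k-1}\kappa_k$ converges coefficientwise to*

$$\hat\kappa_k:=\sum_{l=1}^k\frac{(-1)^{l-1}k^{(l-1)}}{l!}\sum_{\substack{i_1+\dots+i_l=k\\ i_1,\dots,i_l\ge1}}X_{i_1}\cdots X_{i_l}=X_k-\frac k2\sum_{\substack{i+j=k\\ i,j\ge1}}X_iX_j+\cdots.$$

*Proof.* Let $T$ be the shift $m\mapsto m-1$. Consider a partition $\mu$ of $k$ with $l$ parts and centralizer order $z_\mu$. By the formula for hook characters [11], the coefficient of $p_\mu$ in $\kappa_k$ is

$$\frac1{z_\mu}\,\frac{\prod_i(1-T^{\mu_i})}{1-T}\ \frac1{m^{(k)}}.$$

To leading order, the operator equals $(\prod_i\mu_i)(d/dm)^{l-1}$. Apply it to $m^{-k}$, and use $p_\mu=m^l\prod_iX_{\mu_i}$. ∎

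Fix $\mathcal U:=\sum_{k=2}^Da_km^{k-1}\kappa_k$, with limit $\hat{\mathcal U}:=\sum_ka_k\hat\kappa_k$. For a formal variable $u$, define

$$\langle g\rangle:=\frac{\mathbb E_m[g\,e^{um^2\mathcal U}]}{\mathbb E_m[e^{um^2\mathcal U}]},\qquad V(z):=\prod_i\Big(1-\frac{x_i}z\Big)=\sum_j(-z)^{-j}e_j.$$

All series below are formal, and limits are taken coefficientwise.

Given $\zeta$, write $z(w):=\zeta(1+w)^2/(4w)$. Let $T_k$ be the polynomial with $T_k(z(w))=w^k+w^{-k}$. The quantities $\Theta_k:=m^{-1}\sum_iT_k(x_i)$ are affine coordinates on the space of $X$, and

$$X_k=(\zeta/4)^k\Theta_k+\text{an affine function of }\Theta_1,\dots,\Theta_{k-1}. \tag{10}$$

**Lemma 6.** *There are series $X_l^*(u)$ and $\zeta(u)=2+O(u)$, computable to any order in polynomial time, with the following property. Let $\mathsf R$ be $u$ times the Hessian of $\hat{\mathcal U}$ at $X^*$ in the coordinates $\Theta$, and let $\Omega:=\mathrm{diag}(2,4,6,\dots)$. Then*

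$$\lim_{m\to\infty}\frac{\big\langle\prod_{i=1}^qV(z(w_i))\big\rangle}{\prod_{i=1}^q\langle V(z(w_i))\rangle}=\prod_{i<j}\frac{e^{Y(w_i,w_j)}}{(1-w_iw_j)^2}, \tag{11}$$

*where*

$$Y(w,w'):=4\sum_{1\le i,j\le D}\big[\mathsf R(I-\Omega\mathsf R)^{-1}\big]_{ij}\,w^iw'^j.$$

The proof uses loop equations. The covariance $\Omega$ is the universal one of one-cut ensembles [15], [16]. We derive the formal version that we need.

*Proof.* Introduce sources $\theta_l$, and put

$$\mathcal F:=m^{-2}\log\mathbb E_m\exp\Big(m^2\Big(u\,\mathcal U+\sum_l\theta_lX_l\Big)\Big).$$

Under this weight, a joint cumulant of $j$ of the variables $X_l$ equals $m^{2-2j}$ times the corresponding derivative of $\mathcal F$. Equation (4) says that $X_{k+1}$ has the same expectation as

$$\frac12\sum_{i+j=k}X_iX_j+\frac{k+1}{2m}X_k+\sum_ll\,(\theta_l+u\,\partial_l\mathcal U)\,X_{k+l}.$$

Give $\theta_l$ weight $l$, and expand moments into cumulants. This expresses every coefficient of $\mathcal F$ involving some $\theta_l$ through coefficients that have lower order in $u$, or the same order and lower weight. No positive power of $m$ appears. By induction, all these coefficients are rational in $m$ and have finite limits.

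In the limit, the means $X_l=\partial\mathcal F/\partial\theta_l$ satisfy

$$X_{k+1}=\frac12\sum_{i+j=k}X_iX_j+\sum_ll\,\vartheta_lX_{k+l},\qquad \vartheta_l:=\theta_l+u\,\partial_l\hat{\mathcal U}(X). \tag{12}$$

Let $X^*$ be the solution at $\theta=0$. The recursion computes it order by order. Here $\hat\kappa_k$ is evaluated through powers of the series $\sum_{i\ge1}X_iy^i$.

*Response to $\vartheta$.* First regard the $\vartheta_l$ as independent variables. Put

$$W(z):=\sum_{k\ge0}X_kz^{-k-1},\qquad \Phi(z):=1-\sum_ll\,\vartheta_lz^{l-1}.$$

Equation (12) says that $W^2/2$ is the part of $\Phi W$ of degree at most $-2$. Hence $z(\Phi-W)^2$ is, at each order in $\vartheta$, a polynomial in $z$. At $\vartheta=0$ it equals $z-2$. Hensel lifting gives

$$\Phi-W=\mathcal M(z)\sqrt{1-\zeta/z},$$

with $\zeta=2+O(\vartheta)$, and with $\mathcal M$ polynomial at each order. Substituting the value of $\vartheta$ at $\theta=0$ defines $\zeta(u)$.

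Now perturb $\sum_l\vartheta_lz^l$ in the direction $T_k$, and let $\dot W$ be the resulting derivative of $W$. Differentiating the last display shows that $(T_k'+\dot W)\sqrt{z(z-\zeta)}$ is a polynomial. Also $\dot W=O(z^{-2})$. These two conditions determine $\dot W$.

They are satisfied by $\dot W=-2\,d(w^k)/dz$, because

$$\frac{d}{dz}(w^{-k}-w^k)=\frac{kT_k(z)}{\sqrt{z(z-\zeta)}}.$$

The response of $\Theta_l$ is the coefficient of $z^{-1}$ in $T_l\dot W$. This is $2k$ if $l=k$, and zero otherwise. So the response matrix is $\Omega$.

*Response to $\theta$.* By the chain rule in (12), the limiting Hessian of $\mathcal F$ at $\theta=0$, in the coordinates $\Theta$, is

$$\Omega+\Omega\mathsf R\Omega+\Omega\mathsf R\Omega\mathsf R\Omega+\cdots.$$

Up to a term independent of $x$, we have $\log V(z(w))=-m\sum_kw^k\Theta_k/k$. Inserting $V$ therefore changes the sources by $O(1/m)$.

Expand $m^2\mathcal F$ in these sources. In the logarithm of the ratio (11), the linear terms and the diagonal quadratic terms cancel. The terms of order three and higher are $O(1/m)$. Each pair $i<j$ contributes

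$$\sum_{k\ge1}\frac{2(w_iw_j)^k}k+Y(w_i,w_j),$$

which gives (11). ∎

**Theorem 4.** *LOEW reduces to MOM.*

*Proof.* Put $y_l:=1/\eta_l$ and $D:=2R+1$. By Hermite interpolation, choose $h(y)=\sum_{j=2}^Dh_jy^{j-1}$ such that $\eta\mapsto-h(1/\eta)$ has the prescribed values and slopes. Then

$$\sum_{i,j\ge1}h_{i+j}\,y_l^i\,y_{l'}^j=\mathsf L_{ll'},$$

where $h_j:=0$ for $j>D$.

For a parameter $\tau$, take $a_j:=-2^jh_j\tau^{-j}/(4j)$. At each order in $u$, the series $X^*$, $\zeta$ and $\mathsf R$ are polynomials in $1/\tau$, and $\zeta=2+O(1/\tau)$. Lemma 5 and (10) give

$$4\mathsf R_{ij}=u\,h_{i+j}\,\tau^{-i-j}+O(\tau^{-i-j-1}).$$

Each further factor $\Omega\mathsf R$ introduces an internal index, which costs a factor $O(\tau^{-2})$. Hence

$$\lim_{\tau\to\infty}Y(\tau y_l,\tau y_{l'})=u\,\mathsf L_{ll'}. \tag{13}$$

For a formal variable $\sigma$, define

$$\mathcal G:=\sum_lc_l\,y_l^{2(q-1)}\,\frac{V(z(\sigma y_l))}{\langle V(z(\sigma y_l))\rangle}.$$

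Let $\Psi(\sigma,\tau)$ be the coefficient of $u^k$ in $\lim_m\langle\mathcal G^q\rangle$.

By (11), $\Psi$ is rational in $\sigma$, with the known denominator $\prod_{l,l'}(1-\sigma^2y_ly_{l'})^{q^2}$. Its numerator has polynomial degree in $\sigma$ and $1/\tau$. By (11) and (13), the answer to LOEW is

$$k!\lim_{\tau\to\infty}\tau^{2q(q-1)}\Psi(\tau,\tau).$$

So it suffices to compute polynomially many Taylor coefficients of $\Psi$ in $\sigma$, at polynomially many values of $\tau$.

Fix $\tau$ and a sufficiently large $m$. Truncate $\mathcal G$ to the required orders in $u$ and $\sigma$. The truncation is a linear combination of polynomially many $e_j$.

MOM evaluates $\mathbb E_m[(\mathcal G+\alpha\,\mathcal U)^{q+i}]$ at rational $u,\sigma,\alpha$. Interpolation in these three variables gives the coefficients of $\mathbb E_m[\mathcal G^q\,\mathcal U^i]$ for $i\le k$. The normalizing series $\langle V\rangle$ and $\mathbb E_m[e^{um^2\mathcal U}]$ are computed beforehand in the same way. This gives the required coefficients of $\langle\mathcal G^q\rangle$.

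By (4), these coefficients are rational in $m$. Their denominators divide a known power of $\prod_{|i|<D}(m+i)$, and all degrees are polynomially bounded. Interpolating from polynomially many admissible $m$ gives their limits. ∎

## V. From Loewner Sums to the Permanent

**Theorem 5.** *LOEW is #P-hard.*

*Proof.* Let $\mathsf P$ be a $d\times d$ matrix with entries in $\{0,1\}$, where $d\ge2$. Computing its permanent is #P-hard [17].

Take $q:=2d$ and a small rational $\rho>0$. Use $2d$ clusters of nodes,

$$\eta_{j,a}:=j+\rho a,\qquad j\in[2d],\quad a=0,\dots,2d.$$

Call the clusters $j\le d$ *left* and the others *right*. We use two Loewner matrices.

- $\mathsf L^{(1)}$ has value $\rho a$ and slope $1$ at $\eta_{j,a}$. Its entries are $1$ within a cluster, and $O(d\rho)$ between different clusters.
- $\mathsf L^{(2)}$ has value $0$ at left nodes, value $1$ at right nodes, and zero slopes. Its entry for a left node $\eta$ and a right node $\eta'$ is $1/(\eta'-\eta)$. Its entries for two nodes on the same side vanish.

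For a tuple $l$ of $q$ nodes, put $E_a(l):=\sum_{i<j}\mathsf L^{(a)}_{l_il_j}$. Loewner matrices depend linearly on their values and slopes. Applying LOEW to $\mathsf L^{(1)}+\alpha\mathsf L^{(2)}$ and interpolating in $\alpha$, we can therefore compute

$$\mathcal S:=\sum_lc_{l_1}\cdots c_{l_q}\;\Pi(E_1(l))\;E_2(l)^d$$

for any polynomial $\Pi$ of polynomial size.

*Choice of weights.* In each right cluster, give weight $1$ to the node $a=0$, weight $-1$ to the node $a=1$, and weight zero to the others.

In the left cluster $j$, choose the weights to solve

$$\sum_ac_{j,a}=0,\qquad \sum_a\frac{c_{j,a}}{\eta_{d+i,0}-\eta_{j,a}}=\mathsf P_{ji},\qquad \sum_a\frac{c_{j,a}}{\eta_{d+i,1}-\eta_{j,a}}=0\qquad(i\in[d]).$$

The coefficient matrix is a Cauchy matrix bordered by a row of ones, and is invertible. The Cauchy determinant formula bounds the weights by $\rho^{-O(d^2)}$. Hence

$$\sum_l|c_{l_1}\cdots c_{l_q}|\le\rho^{-C_0d^3}$$

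for an absolute integer constant $C_0$.

*Choice of $\Pi$.* The quantity $E_1(l)$ differs by $O(d^3\rho)$ from the number of pairs $i<j$ for which $l_i$ and $l_j$ lie in the same cluster.

Let $\Pi$ be the Hermite interpolant such that $\Pi-1$ vanishes at $0$, and $\Pi$ vanishes at $1,\dots,\binom q2$, each to order $C_0d^3+1$. This polynomial does not depend on $\rho$, and its coefficients are bounded by $2^{\mathrm{poly}(d)}$.

Then $\Pi(E_1(l))$ is within $2^{\mathrm{poly}(d)}\rho^{C_0d^3+1}$ of the indicator that $l$ uses every cluster exactly once. Also $|E_2|\le\mathrm{poly}(d)$. For a suitable $\rho=2^{-\mathrm{poly}(d)}$, replacing $\Pi(E_1)$ by this indicator changes $\mathcal S$ by less than $1/2$.

*Evaluation.* After this replacement, the clusters can be ordered in $(2d)!$ ways, and one node is chosen from each. Expand $E_2^d$ into products of $d$ terms, each joining a left cluster to a right cluster.

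The weights in every cluster sum to zero. So a product contributes only if it involves all $2d$ clusters, that is, if it is a perfect matching. Each matching occurs in $d!$ orders. By the choice of weights, its edge joining $j$ to $d+i$ contributes $\mathsf P_{ji}$.

The sum is thus $(2d)!\,d!\,\mathrm{per}(\mathsf P)$, and rounding $\mathcal S$ recovers it. ∎

*Proof of Theorem 1.* Part 1 is Theorem 2. Theorems 3–5 give part 2 for $r=1$ and $r=2$. For $r>2$, append zero columns to $B$. ∎

## VI. Concluding Remarks

For stable LTI systems with a fixed number of box-bounded inputs, high-precision computation of the reach set volume has a sharp threshold. One input and at most half a period of the fastest oscillation give a Pfaffian. Any larger bound on the horizon, or a second input, gives a #P-hard problem. Unless #P is solvable in polynomial time, no efficiently evaluable exact formula covers the general single-input systems or the multi-input extension considered in [3].

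The result concerns the worst case, with growing state dimension and running time polynomial in the number of digits. It does not exclude randomized approximation to relative error $\epsilon$ in time polynomial in $1/\epsilon$, as in [18]. For an individual single-input system, the Pfaffian formula also stays exact beyond $\pi/\omega$ for as long as the determinant keeps its sign. We have not treated other input sets, such as Euclidean balls.

## References

[1] M. Althoff, G. Frehse, and A. Girard, "Set propagation techniques for reachability analysis," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 4, 2021.

[2] S. Haddad and A. Halder, "The curious case of integrator reach sets, Part I: Basic theory," arXiv:2102.11423.

[3] S. Haddad, P. Khodary, and A. Halder, "Exact computation of LTI reach set from integrator reach set with bounded input," arXiv:2309.08222.

[4] M. Zhao, "Analytical volume analysis for the finite-time controllable region of the linear discrete-time systems," arXiv:2210.08480.

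[5] S. Nguyen, J. Cortés, and B. Kramer, "Reachability analysis for design optimization," arXiv:2603.15865.

[6] M. Dantam and A. Pouly, "On the decidability of reachability in continuous time linear time-invariant systems," arXiv:2006.09132.

[7] M. Dyer, P. Gritzmann, and A. Hufnagel, "On the complexity of computing mixed volumes," *SIAM J. Comput.*, vol. 27, 1998.

[8] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[9] Harish-Chandra, "Differential operators on a semisimple Lie algebra," *Amer. J. Math.*, vol. 79, 1957.

[10] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *J. Math. Phys.*, vol. 21, 1980.

[11] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford Univ. Press, 1995.

[12] N. G. de Bruijn, "On some multiple integrals involving determinants," *J. Indian Math. Soc.*, vol. 19, 1955.

[13] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, 1922.

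[14] B. Collins, "Moments and cumulants of polynomial random variables on unitary groups, the Itzykson–Zuber integral, and free probability," *Int. Math. Res. Not.*, no. 17, 2003.

[15] J. Ambjørn, J. Jurkiewicz, and Yu. M. Makeenko, "Multiloop correlators for two-dimensional quantum gravity," *Phys. Lett. B*, vol. 251, 1990.

[16] K. Johansson, "On fluctuations of eigenvalues of random Hermitian matrices," *Duke Math. J.*, vol. 91, 1998.

[17] L. G. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, 1979.

[18] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, vol. 38, 1991.
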